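# The Minimax Price of Outcome-Aware Delay in Linear Dueling Bandits with Post-serving Context Is $d^{1/4}\sqrt{\Lambda}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of linear contextual dueling bandits against an adversary who sees each outcome and may then corrupt or delay it. Let $d$ be the dimension, $C$ the corruption budget and $\Lambda$ the total delay. Oh (2026) placed the cost of delay between $\sqrt{d\Lambda}$ and $d\sqrt\Lambda$ and asked for the gap to be closed. For a parameter in the unit ball, the answer lies below both expressions: the minimax regret is
$$\widetilde\Theta\big(\min\{T,\ d\sqrt T+dC+d^{1/4}\sqrt\Lambda\}\big).$$
For parameter norm $M$, the delay term is $\sqrt{\min\{M\sqrt d,d\}\,\Lambda}$. One algorithm attains this rate with no knowledge of the delays, and it is also optimal for outcome-dependent stochastic delays. Post-serving contexts may be delayed and corrupted along with the outcomes. For the Bradley–Terry–Luce link on the unit ball, each round requires one convex program of polynomial size.

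## 1. Introduction

Recommenders and language-model alignment systems learn from pairwise comparisons, and these comparisons often arrive late. How late they arrive can depend on what they say. A party that controls a review queue can bias a learner without falsifying anything, simply by holding unfavorable reviews a little longer.

Oh (2026) introduced a dueling bandit model that combines delay, corruption, and *post-serving contexts*, which are features revealed only after an arm is played. The RCDP-UCB algorithm of that paper treats pending outcomes as corrupted ones. Given the budgets, it has regret $\widetilde O(d\sqrt T+dC+d\sqrt\Lambda)$. The accompanying lower bound has delay term $\sqrt{d\Lambda}$. Closing this gap and allowing delayed post-serving contexts were both left open.

We resolve both questions for an adversary who sees the outcome before deciding what to do with it. Oh's corrupting adversary has this information, and the analysis of RCDP-UCB also lets arrival times depend on outcome noise. The delay adversary formally defined there sees only past feedback, and our upper bound covers it as a special case.

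The answer depends on the parameter norm $M$. The instance behind the earlier lower bound has norm $\sqrt d/8$. We show that $\sqrt{d\Lambda}$ is the correct rate when $M$ has that order. When $M=1$, the correct rate is $d^{1/4}\sqrt\Lambda$.

To see where the exponent comes from, present $d$ two-arm problems in succession, each for $n$ rounds. A unit vector can give each of them a gap of about $d^{-1/2}$. Withholding a $d^{-1/2}$ fraction of the outcomes for $n$ rounds conceals such a gap completely. The adversary therefore spends $\Lambda\approx\sqrt d\,n^2$ and causes regret $\sqrt d\,n\approx d^{1/4}\sqrt\Lambda$. Our main task is to prove that no attack does better, whatever the number of arms and however the contexts adapt.

**Table 1.** Additive cost of delay, up to logarithms and constants of the link. Here $\mu$ is the mean delay. A dagger marks instances with parameter norm of order $\sqrt d$.

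| Work | Arms | Delays | Upper bound | Lower bound |
|---|---|---|---|---|
| Howson et al. (2023) | changing | stochastic, outcome-independent | $d^{3/2}\mu$ | – |
| Schlisselberg et al. (2026) | fixed | stochastic, outcome-dependent | $\sqrt d\,\mu$ | matching |
| Oh (2026) | changing | stochastic | $d\mu$ | $d\mu$ † |
| Oh (2026) | changing | adversarial | $d\sqrt\Lambda$ | $\sqrt{d\Lambda}$ † |
| **This paper**, $M=1$ | changing | adversarial, outcome-aware | $d^{1/4}\sqrt\Lambda$ | matching |
| **This paper**, $M\ge\sqrt d$ | changing | adversarial, outcome-aware | $\sqrt{d\Lambda}$ | matching |
| **This paper**, $M=1$ | changing | stochastic, outcome-dependent | $\min\{d\mu,\ d^{1/4}\sqrt{\mu T}\}$ | matching |

The paper makes three contributions.

- **Minimax Rate.** We give upper and lower bounds that match up to logarithms, jointly in the horizon, dimension, parameter norm, corruption budget, total delay and peak backlog.
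- **Algorithm Design.** Our algorithm, MinAge, weights each pending outcome by its age. Its exploration bonus can be too small to be a valid confidence bound. We charge the uncovered error to the *future* movement of a minimum-norm estimate.
- **Delayed Post-serving Contexts.** The learner does not need a post-serving context until the corresponding outcome arrives. If the post-serving map is linear, it never has to be estimated.

## 2. Related Work

**Linear Dueling Bandits and Corruption.** Saha (2021) and Bengs et al. (2022) developed the linear contextual model. He et al. (2022) obtained the corruption cost $dC$ through uncertainty weights, and Di et al. (2025) transferred it to duels. We use their weights and the pair-selection rule of Di et al. Like Oh (2026), we include pending rounds in the design matrix.

**Delayed Feedback.** Howson et al. (2023) proved an additive delay penalty for generalized linear bandits. Wang et al. (2026) treat delayed duels with a known arrival probability. Lancewicki et al. (2021) handled reward-dependent delays in multi-armed bandits by bracketing the missing rewards. Closest to this paper, Schlisselberg et al. (2026) extended that idea to linear bandits with a fixed action set and stochastic delays. Our confidence sets also bracket missing outcomes. Our lower bound uses selective withholding, as these two works do, together with the nearly orthogonal arms familiar from misspecified bandits (Lattimore et al., 2020).

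**Post-serving Contexts.** Wang et al. (2023) introduced this notion. Both they and Oh (2026) assume that these contexts arrive immediately and intact.

**Technical Antecedents.** Our bonus for forecast error is the misspecification bonus of Lattimore et al. (2020). Comparing candidate parameters in pairs follows the testing approach of Le Cam and Birgé (see Birgé, 2006). Selecting a slowly moving point from nested convex sets is the subject of nested convex body chasing (Bubeck et al., 2020). Lifting a sigmoid into a kernel space goes back to Shalev-Shwartz et al. (2011).

## 3. Problem Formulation

**Contexts and Duels.** In round $t\in[T]$, the environment presents finitely many pre-serving contexts $x_{t,k}$, which may depend on the past. The learner selects arms $(a_t,b_t)$. Let $\mathcal F_t$ contain everything that has happened up to and including this selection, whether or not the learner has seen it.

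Arm $k$ has complete feature $z_{t,k}=(x_{t,k},y_{t,k})\in\mathbb R^d$, where the post-serving context satisfies $\mathbb E[y_{t,k}\mid\mathcal F_t]=\phi_*(x_{t,k})$. Put $\Delta z_t=z_{t,a_t}-z_{t,b_t}$. Given $\mathcal F_t$ and $\Delta z_t$, the outcome $l_t$ is Bernoulli with mean $g(\langle\Theta_*,\Delta z_t\rangle)$. We call $(\Delta z_t,l_t)$ the *clean record* of round $t$.

**Feedback Corruption.** The adversary sees the clean record and produces a record $(\tilde z_t,o_t)$ with $\|\tilde z_t\|\le1$ and $o_t\in\{0,1\}$. The two records differ in at most $C$ rounds. The learner knows the integer $C$.

**Feedback Delay.** With the same information, the adversary chooses an integer $\tau_t\ge0$. The record reaches the learner, labeled with its round, at the end of round $t+\tau_t$. Define the pending set, the backlog and the accumulated delay by
$$P_t=\{s<t:s+\tau_s\ge t\},\qquad D_t=|P_t|,\qquad \Lambda_t=\sum_{t'\le t}D_{t'}=\sum_{s<t}\min\{\tau_s,t-s\}.$$
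All three are known to the learner in round $t$. We consider two regimes.

1. *Adversarial delays:* $\sum_t\tau_t\le\Lambda$ and $\max_tD_t\le D$. Since $\Lambda_T\le TD$, we take $\Lambda\le TD$. Setting $D=T$ removes the backlog constraint.
2. *Stochastic delays:* the $\tau_t$ are i.i.d. with mean at most $\mu$, and $\tau_t$ may depend on $l_t$.

The learner knows neither the regime nor its parameters.

**Regret Definition.** With $\bar u_{t,k}=\langle\Theta_*,(x_{t,k},\phi_*(x_{t,k}))\rangle$, set
$$r_t=\max_k\bar u_{t,k}-\tfrac12(\bar u_{t,a_t}+\bar u_{t,b_t}),\qquad R_T=\sum_{t\le T}r_t .$$

## 4. MinAge

**Assumption 4.1.** The known link $g:[-1,1]\to[0,1]$ is continuously differentiable, with $g(0)=1/2$ and $0<\kappa\le\dot g\le1$.

**Assumption 4.2.** For a known $M\ge1$, we have $\|\Theta_*\|\le M$, $\|z_{t,k}\|\le1/2$ and $|\langle\Theta_*,z_{t,k}\rangle|\le1/2$.

The last condition is automatic for $M=1$. These assumptions imply $\kappa\le1/2$ and $r_t\le1$.

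**Assumption 4.3 (Proxy Features).** Before choosing, the learner has vectors $\psi_{t,k}\in\mathbb R^d$ of norm at most $1/2$ and a number $e_t\ge0$. For some fixed unknown $w_*$ with $\|w_*\|\le M$,
$$|\langle w_*,\psi_{t,k}\rangle-\bar u_{t,k}|\le e_t/2\qquad\text{for all }t,k.$$

**Remark 4.4.** This covers three cases.

- *No post-serving context.* Take $\psi=x$, $w_*=\Theta_*$ and $e_t=0$.
- *An unknown linear map $\phi_*(x)=\Phi^\top x$.* Write $\Theta_*=(\Theta_x,\Theta_y)$. Take $\psi=(x,0)$, $w_*=(\Theta_x+\Phi\Theta_y,0)$ and $e_t=0$, with $M$ bounding both $\|\Theta_*\|$ and $\|w_*\|$.
- *A forecaster $\hat\phi_t$ with uniform error at most $e_t/(2M)$,* of the kind assumed by Oh (2026). Take $w_*=\Theta_*$, and let $\psi$ be the projection of $(x,\hat\phi_t(x))$ onto the ball of radius $1/2$.

Fix $\delta\in(0,1)$ and set
$$\rho=\min\Big\{1,\frac M{\sqrt d}\Big\},\quad \iota=\log\frac{3MT}\delta,\quad \alpha=\frac{\sqrt d}{\sqrt T+C},\quad B=\frac2\kappa,\quad\beta=7B\sqrt{d\iota}.$$

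**Design Matrix.** Let $v_t=\psi_{t,a_t}-\psi_{t,b_t}$, and define
$$V_t=M^{-2}I+\sum_{s<t}\omega_sv_sv_s^\top,\qquad \omega_s=\min\{1,\alpha/\|v_s\|_{V_s^{-1}}\},\qquad f_{t,s}(v)=\omega_s\,v^\top V_t^{-1}v_s .$$
The number $f_{t,s}(v)$ is the influence of round $s$ on the least-squares prediction at $v$. None of these quantities requires a record to have arrived.

**Linearized Responses.** Let $m(u,u')=(g(u)-g(u'))/(u-u')$, with $m(u,u)=\dot g(u)$, and put
$$Y(o;u,u')=u+\frac{o-g(u)}{m(u,u')} .$$
This is the point where the secant of $g$ through $u$ and $u'$ takes the value $o$. It is therefore **symmetric** in $(u,u')$. Also $|Y|\le B$ for $u,u'\in[-1,1]$.

Let $\mathcal N$ be a $(1/T)$-net of the ball of radius $M$ with $|\mathcal N|\le(3MT)^d$. For $\theta,\theta'\in\mathcal N$, define $Y_s(\theta,\theta')=Y(o_s;\langle\theta,\tilde z_s\rangle,\langle\theta',\tilde z_s\rangle)$, with both inner products clipped to $[-1,1]$. At time $t'$, each round $s<t'$ is assigned the interval
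$$I_{s,t'}(\theta,\theta')=\begin{cases}[-B-e_s,\ B+e_s],&s\in P_{t'},\\ Y_s(\theta,\theta')+[-e_s,e_s],&\text{otherwise.}\end{cases}$$

**Confidence Sets.** Let $\mathcal K_{t'}(\theta,\theta')$ consist of all $w$ with $\|w\|\le M$ that have the following property. For every $t\le t'$, there are $\xi_s\in I_{s,t'}(\theta,\theta')$, $s<t$, such that
$$\Big\|V_tw-\sum_{s<t}\omega_s\xi_sv_s\Big\|_{V_t^{-1}}\le\beta. \tag{1}$$
Define
$$\mathcal K_{t'}=\operatorname{conv}\bigcup_{\theta\in\mathcal N}\ \bigcap_{\theta'\in\mathcal N}\mathcal K_{t'}(\theta,\theta').$$
These sets are compact and convex. They decrease with $t'$, because intervals only shrink and constraints are only added.

**Exploration Bonus.** Call round $t$ *light* if $dD_t^2\le\rho\Lambda_t$, and *heavy* otherwise. Set
$$p_t(v)=\begin{cases}\sum_{s\in P_t}|f_{t,s}(v)|,&t\text{ light},\\[3pt] \Big(\rho\iota\sum_{s\in P_t}(t-s)\,f_{t,s}(v)^2\Big)^{1/2},&t\text{ heavy},\end{cases}$$
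$$U_t(v)=2\beta\|v\|_{V_t^{-1}}+2\sum_{s<t}e_s|f_{t,s}(v)|+2B\,p_t(v).$$

> **Algorithm 1: MinAge.** For $t=1,\dots,T$:
>
> 1. Let $w_t$ be the point of minimum Euclidean norm in $\mathcal K_t$, or $0$ if the set is empty.
> 2. Play a pair $(a_t,b_t)$ maximizing $\langle w_t,\psi_{t,a}+\psi_{t,b}\rangle+U_t(\psi_{t,a}-\psi_{t,b})$, with $a=b$ allowed.
> 3. Compute $\omega_t$ and $V_{t+1}$, and store the records that arrive.

## 5. Regret Analysis

The first lemma measures a *later* confidence set using the design matrix of round $t$. Only records that are still pending at the later time contribute to its last term.

**Lemma 5.1 (Look-ahead Error Bound).** Under Assumptions 4.1–4.3, the following holds with probability at least $1-\delta$. Every $\mathcal K_{t'}$ contains $w_*$, and for all $t\le t'\le T$, $w\in\mathcal K_{t'}$ and $v\in\mathbb R^d$,
$$|\langle w-w_*,v\rangle|\le2\beta\|v\|_{V_t^{-1}}+2\sum_{s<t}e_s|f_{t,s}(v)|+2B\sum_{s\in P_{t'},\,s<t}|f_{t,s}(v)|. \tag{2}$$

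The cost of delay is given by the function
$$\Psi(\Lambda,D)=\min\big\{\sqrt{\rho d\Lambda},\ dD\big\},\qquad\text{where }\rho d=\min\{M\sqrt d,\,d\}.$$

**Theorem 5.2 (Regret Upper Bound).** Under Assumptions 4.1–4.3, for any delays, MinAge satisfies with probability at least $1-\delta$
$$R_T\le64B\iota^{3/2}\,d(\sqrt T+C)+17B\iota\,\Psi\big(\Lambda_T,\max_tD_t\big)+8\sqrt{d\iota}\sum_{t\le T}e_t .$$

*Proof Sketch.* In light rounds, the bonus covers the whole estimation error. For heavy rounds, the argument has three steps.

**Step 1: Look ahead.** Let $n_t$ be the least $n$ such that the past rounds with delay above $n$ have $\sum_s1/(t-s)\le\rho\iota$. By Cauchy–Schwarz, the bonus used in round $t$ covers the error of the future estimate $w_{t+n_t}$. This holds although the learner cannot tell which records will stay pending. A counting argument gives $\sum_tn_t\le\Lambda/\rho$.

**Step 2: Bound the movement.** The squared increments of minimum-norm points of nested convex sets sum to at most $M^2$. Acting on $w_t$ in place of $w_{t+n_t}$ therefore costs $\widetilde O(M\sqrt{\Lambda/\rho})$.

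**Step 3: Bound the bonus.** Each record has a bounded total squared influence on later duels. The age-weighted bonuses thus sum to $\widetilde O(\sqrt{\rho d\Lambda})$. The two costs balance at $\rho=M/\sqrt d$. ∎

**Theorem 5.3 (Minimax Lower Bound).** There is an absolute constant $c>0$ with the following property. Fix a link satisfying Assumption 4.1, and any $T,d,M\ge1$, $C\ge0$ and $\Lambda\le TD$. For every algorithm, there is an instance with adversarial delays, a fixed context sequence and no post-serving contexts on which
$$\mathbb E R_T\ge c\min\Big\{T,\ d\sqrt T+dC+\frac{\Psi(\Lambda,D)}{\sqrt{\log(8T)}}\Big\}.$$
The same holds for stochastic delays, with $\Psi(\mu T,\mu)$ in place of $\Psi(\Lambda,D)$.

**Corollary 5.4 (Minimax Regret).** Fix the link and consider all instances with $e_t=0$, which includes linear post-serving maps. Up to logarithmic factors, the minimax expected regret is
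$$\min\{T,\ d\sqrt T+dC+\Psi\},$$
where $\Psi=\Psi(\Lambda,D)$ for adversarial delays and $\Psi=\Psi(\mu T,\mu)$ for stochastic delays. MinAge attains both rates simultaneously.

The net $\mathcal N$ is exponentially large, but two important cases do not need it.

**Proposition 5.5 (Computation).** For an affine link, $w_t$ solves a second-order cone program of size polynomial in $d$ and $T$. For the Bradley–Terry–Luce (BTL) link $g(u)=1/(1+e^{-u})$ with $M\le3$, the sets $\mathcal K_t$ can be replaced so that the same is true. Lemma 5.1 and Theorem 5.2 then hold with $B$ an absolute constant.

**Remark 5.6 (Changing Contexts).** For $M=1$ and $T\ge d^{3/2}\mu$, the stochastic delay term equals $d\mu$. This is a factor $\sqrt d$ above the rate that Schlisselberg et al. (2026) found for linear bandits with fixed arms.

Appendices A–D contain the complete proofs.

## 6. Conclusion and Discussion

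On the unit ball, an adversary who reads outcomes before delaying them can add $d^{1/4}\sqrt\Lambda$ to the regret and, up to logarithms, no more. The delay term becomes linear in $T$ only at $\Lambda\approx T^2/\sqrt d$. The earlier guarantee became linear at $\Lambda\approx T^2/d^2$.

**Limitations.** We have not optimized the logarithms or the dependence on $\kappa$, and the corruption budget is assumed known. The lower bound uses the adversary's view of the current outcome, so we do not claim tightness for weaker adversaries. Outside Proposition 5.5, the algorithm takes time exponential in $d$. For nonlinear post-serving maps, the forecaster's accuracy is an assumption, and we prove no lower bound for the term $\sum_te_t$.

## Impact Statement

This work is theoretical. It shows that the timing of truthful feedback can be used to manipulate a learning system, and it quantifies how far that manipulation can be contained.

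---

# Supplementary Material

Write $\sigma_t=\|v_t\|_{V_t^{-1}}$ and $\lambda_t=\omega_t\sigma_t^2$. We repeatedly use $\iota\ge1$, $B\ge4$, $\sum_{j\le T}1/j\le\iota$ and $\alpha^2T\le d$. The definition of the weights and the determinant–trace inequality give
$$\omega_s\|v_s\|_{V_t^{-1}}\le\alpha\quad(s\le t),\qquad\sum_{t\le T}\log(1+\lambda_t)=\log\frac{\det V_{T+1}}{\det V_1}\le2d\iota. \tag{3}$$

## A. Proof of Lemma 5.1

We need a vector-valued form of the self-normalized bound of Abbasi-Yadkori et al. (2011). The proof follows the potential argument of Dani et al. (2008).

**Lemma A.1.** Let $\eta_s$ be $\mathcal F_{s+1}$-measurable vectors in a Euclidean space, with $\mathbb E[\eta_s\mid\mathcal F_s]=0$ and $\|\eta_s\|\le b$. Put $S_t=\sum_{s<t}\omega_sv_s\eta_s^\top$. With probability at least $1-\delta'$, for all $t\le T$,
$$\|V_t^{-1/2}S_t\|_F^2\le2b^2\big(d\iota+\log(1/\delta')\big).$$

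*Proof.* Let $W_t$ be the left side. Put $\zeta_t=\sqrt{\omega_t}\,\eta_t$ and $\pi_t=\sqrt{\omega_t}\,S_t^\top V_t^{-1}v_t/(1+\lambda_t)$. The Sherman–Morrison formula gives
$$W_{t+1}-W_t=\frac{\lambda_t\|\zeta_t\|^2}{1+\lambda_t}+2\langle\zeta_t,\pi_t\rangle-(1+\lambda_t)\|\pi_t\|^2\le b^2\log(1+\lambda_t)+Z_t,$$
where $Z_t=2\langle\zeta_t,\pi_t\rangle-\|\pi_t\|^2$. By Hoeffding's lemma, $\mathbb E[e^{Z_t/(2b^2)}\mid\mathcal F_t]\le1$. By Ville's inequality, all partial sums of the $Z_t$ are at most $2b^2\log(1/\delta')$ with probability at least $1-\delta'$. Now apply (3). ∎

### Step 1: The True Parameter Is Feasible

Fix $\theta^\circ\in\mathcal N$ within $1/T$ of $\Theta_*$, and fix any $\theta'\in\mathcal N$. Let $Y_s^\circ$ be $Y_s(\theta^\circ,\theta')$ evaluated on the clean record. Put $u_*=\langle\Theta_*,\Delta z_s\rangle\in[-1,1]$, and let $u^\circ,u'$ be the clipped inner products of $\Delta z_s$ with $\theta^\circ,\theta'$. Then $|u^\circ-u_*|\le1/T$, and
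$$\mathbb E[Y_s^\circ\mid\mathcal F_s,\Delta z_s]-u_*=(u^\circ-u_*)\Big(1-\frac{m(u^\circ,u_*)}{m(u^\circ,u')}\Big).$$
Both slopes lie in $[\kappa,1]$, so this is at most $B/T$ in absolute value. By Assumption 4.3, $\mathbb E[u_*\mid\mathcal F_s]=\langle w_*,v_s\rangle+e_s'$ with $|e_s'|\le e_s$.

Given $t'$, choose $\xi_s=Y_s^\circ-e_s'$ for $s\in P_{t'}$, and $\xi_s=Y_s(\theta^\circ,\theta')-e_s'$ otherwise. Then $\xi_s\in I_{s,t'}(\theta^\circ,\theta')$, and
$$\xi_s=\langle w_*,v_s\rangle+\eta_s+\gamma_s,\qquad\eta_s=Y_s^\circ-\mathbb E[Y_s^\circ\mid\mathcal F_s].$$
Here $\gamma_s$ collects the net error and the corruption, so $\sum_s|\gamma_s|\le B+2BC$.

The sequence $\eta_s$ includes every round, delivered or not, and does not depend on $t'$. Apply Lemma A.1 with $b=2B$ and $\delta'=\delta/|\mathcal N|$, noting that $\log(1/\delta')\le d\iota$. Together with (3), this gives
$$\Big\|V_tw_*-\sum_{s<t}\omega_s\xi_sv_s\Big\|_{V_t^{-1}}\le\|M^{-2}w_*\|_{V_t^{-1}}+4B\sqrt{d\iota}+\alpha B(1+2C)\le1+4B\sqrt{d\iota}+2B\sqrt d\le\beta .$$
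Take a union bound over $\theta'$. With probability at least $1-\delta$, we have $w_*\in\mathcal K_{t'}(\theta^\circ,\theta')$ for all $\theta'$ and $t'$. In particular, $w_*\in\mathcal K_{t'}$.

### Step 2: Every Feasible Point Is Close

Suppose $w\in\bigcap_{\theta'}\mathcal K_{t'}(\theta,\theta')$ for some $\theta$. By the symmetry of $Y$, both $w$ and $w_*$ lie in $\mathcal K_{t'}(\theta,\theta^\circ)=\mathcal K_{t'}(\theta^\circ,\theta)$. Subtracting their instances of (1) gives
$$V_t(w-w_*)=\nu+\sum_{s<t}\omega_s(\xi_s-\xi_s')v_s,\qquad\|\nu\|_{V_t^{-1}}\le2\beta .$$
The numbers $\xi_s$ and $\xi_s'$ belong to the same interval, so $|\xi_s-\xi_s'|\le2e_s+2B\,\mathbb I\{s\in P_{t'}\}$. Taking the inner product with $V_t^{-1}v$ proves (2) for $w$. The left side of (2) is convex in $w$, so the bound extends to $\mathcal K_{t'}$. ∎

## B. Proof of Theorem 5.2

We work on the event of Lemma 5.1, and the rest of the argument is deterministic. Write $\Psi=\Psi(\Lambda_T,\max_tD_t)$. Let $t_0$ be the last heavy round and put $\bar\Lambda=\Lambda_{t_0}$. If no round is heavy, put $t_0=\bar\Lambda=0$.

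A light round satisfies $dD_t\le\sqrt{\rho d\Lambda_t}$, while a heavy round satisfies the reverse inequality. Hence
$$dD_t\le\Psi\ \text{ for every light }t,\qquad\sqrt{\rho d\bar\Lambda}\le\Psi. \tag{4}$$

### Step 1: Look-ahead Times

For $s<t_0$, let $\bar\tau_s=\min\{\tau_s,t_0-s\}$, so that $\sum_s\bar\tau_s=\bar\Lambda$. For $t\le t_0$ and integers $n\ge0$, define
$$h_t(n)=\sum_{s<t:\ \bar\tau_s>n}\frac1{t-s},\qquad n_t=\min\{n\ge0:h_t(n)\le\rho\iota\}.$$
Each $s$ contributes at most $\iota$ to $\sum_th_t(n)$. Therefore
$$\#\{t:n_t>n\}\le\frac1{\rho\iota}\sum_{t\le t_0}h_t(n)\le\frac1\rho\,\#\{s:\bar\tau_s>n\}.$$
Summing over $n\ge0$ gives $\sum_tn_t\le\bar\Lambda/\rho$. If $\rho=1$, then $h_t(0)\le\iota$, so every $n_t$ is zero. Otherwise $M=\rho\sqrt d$. In both cases, (4) yields
$$M\Big(\sum_{t\le t_0}n_t\Big)^{1/2}\le\Psi. \tag{5}$$

Call a heavy round *late* if $t+n_t>t_0$. Such a round has $n_t\ge t_0-t+1$. If there are $N$ late rounds, then $\sum_tn_t\ge N^2/2$, so $N\le\sqrt2\,\Psi$.

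### Step 2: Instantaneous Regret

Set $\varepsilon_t=\|w_t-w_{t+n_t}\|$ for heavy rounds that are not late, and $\varepsilon_t=0$ for all other rounds. We claim that every round that is not late satisfies
$$|\langle w_t-w_*,v\rangle|\le U_t(v)+\varepsilon_t\qquad\text{for all }\|v\|\le1. \tag{6}$$

For a light round, this is (2) with $t'=t$. For a heavy round, take $t'=t+n_t\le t_0$ and $J=\{s\in P_{t'}:s<t\}$. Each $s\in J$ lies in $P_t$ and has $\bar\tau_s\ge t'-s>n_t$. By Cauchy–Schwarz,
$$\sum_{s\in J}|f_{t,s}(v)|\le h_t(n_t)^{1/2}\Big(\sum_{s\in P_t}(t-s)f_{t,s}(v)^2\Big)^{1/2}\le p_t(v).$$
Thus (2) gives $|\langle w_{t'}-w_*,v\rangle|\le U_t(v)$, and (6) follows.

Let $\psi_*,\psi_a,\psi_b$ be the proxies of an optimal arm and of the two chosen arms. The chosen pair scores at least as high as the optimal arm paired with either chosen arm. Hence
$$\langle w_t,\psi_*-\psi_b\rangle+U_t(\psi_*-\psi_a)\le U_t(v_t),\qquad\langle w_t,\psi_*-\psi_a\rangle+U_t(\psi_*-\psi_b)\le U_t(v_t).$$
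Add these inequalities and apply (6) and Assumption 4.3. Every round that is not late satisfies
$$r_t\le U_t(v_t)+\varepsilon_t+e_t. \tag{7}$$

### Step 3: Movement of the Estimate

For $t\le t'$, the point $w_{t'}$ lies in the convex set $\mathcal K_t$, whose minimum-norm point is $w_t$. So $\langle w_t,w_{t'}-w_t\rangle\ge0$, which gives
$$\|w_{t'}-w_t\|^2\le\|w_{t'}\|^2-\|w_t\|^2 .$$
Consequently the numbers $\chi_j=\|w_j\|^2-\|w_{j-1}\|^2$, $2\le j\le T$, are nonnegative and sum to at most $M^2$. If $t<j\le t+n_t$, then $n_t\ge j-t$. Therefore
$$\sum_{t:\,n_t\ge1}\frac{\varepsilon_t^2}{n_t}\le\sum_j\chi_j\sum_{t:\ t<j\le t+n_t}\frac1{n_t}\le\sum_j\chi_j\sum_{t<j}\frac1{j-t}\le M^2\iota .$$
Since $\varepsilon_t=0$ when $n_t=0$, Cauchy–Schwarz and (5) give
$$\sum_t\varepsilon_t\le\sqrt\iota\,\Psi. \tag{8}$$

### Step 4: Sum of the Bonuses

Let $G=\{t:\lambda_t\le1\}$. Since $\min\{1,\lambda\}\le2\log(1+\lambda)$, (3) shows that at most $4d\iota$ rounds lie outside $G$ and that $\sum_{t\in G}\lambda_t\le4d\iota$. If $\omega_t<1$, then $1/\omega_t=\lambda_t/\alpha^2$. Hence
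$$\sum_{t\in G}\frac1{\omega_t}\le T+\frac{4d\iota}{\alpha^2}\le\frac{5d\iota}{\alpha^2},\qquad\sum_{t\in G}\sigma_t\le\Big(\sum_{t\in G}\frac1{\omega_t}\sum_{t\in G}\lambda_t\Big)^{1/2}\le\frac{\sqrt{20}\,d\iota}\alpha. \tag{9}$$
Telescoping the identity $V_t^{-1}-V_{t+1}^{-1}=\omega_tV_t^{-1}v_tv_t^\top V_t^{-1}/(1+\lambda_t)$ gives, for each $s$,
$$\sum_{t\in G,\ t>s}\omega_tf_{t,s}(v_t)^2\le2\omega_s^2\,v_s^\top V_{s+1}^{-1}v_s\le2\alpha^2. \tag{10}$$

We now bound each part of $\sum_{t\in G}U_t(v_t)$.

- *Statistical part.* By (9), $2\beta\sum_{t\in G}\sigma_t\le63B\iota^{3/2}d(\sqrt T+C)$.
- *Forecast part.* By (9), (10) and Cauchy–Schwarz, $\sum_{t\in G,\,t>s}|f_{t,s}(v_t)|\le\sqrt{10d\iota}$. This part is therefore at most $7\sqrt{d\iota}\sum_se_s$.
- *Light rounds.* By (3) and (4), $p_t(v_t)\le\alpha D_t\sigma_t\le\alpha\sigma_t\Psi/d$. By (9), the terms $2Bp_t(v_t)$ total at most $9B\iota\Psi$.
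- *Heavy rounds.* Here $t\le t_0$, so $t-s\le\bar\tau_s$ for $s\in P_t$. By (10), the sum of $\omega_tp_t(v_t)^2$ over heavy $t\in G$ is at most $2\alpha^2\rho\iota\bar\Lambda$. By (9), Cauchy–Schwarz and (4), the terms $2Bp_t(v_t)$ total at most $2B\iota\sqrt{10\rho d\bar\Lambda}\le7B\iota\Psi$.

Use $r_t\le1$ for late rounds and for rounds outside $G$, and use (7) for all others. Adding (8) and the four bounds above,
$$R_T\le63B\iota^{3/2}d(\sqrt T+C)+4d\iota+\big(16B\iota+\sqrt\iota+\sqrt2\big)\Psi+(7\sqrt{d\iota}+1)\sum_te_t .$$
Since $B\ge4$ and $\iota\ge1$, the theorem follows. ∎

## C. Proofs of Theorem 5.3 and Corollary 5.4

In all instances below, $z=\psi=x$. We draw $\Theta_*$ at random and bound the average regret, so we may assume that the algorithm is deterministic. Put $L=\log(8T)$.

**Lemma C.1 (Masked Blocks).** Let $k\le d$ and $n$ be positive integers with $kn\le T$, and let $0<\Delta\le\min\{1/2,M/\sqrt k\}$. There is a probability $q\le10\Delta\sqrt{Lk/d}$ such that expected regret $kn\Delta/8$ can be forced, without corruption, under either of the following rules.

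(a) The delays are i.i.d., equal to $n$ with probability $q$ and to $0$ otherwise.

(b) The delays lie in $\{0,n\}$. At most $4qn$ are nonzero in each of the first $k$ blocks of $n$ rounds, and all later delays are zero.

*Proof.* **Instances.** Give each block its own $d'=\lfloor d/k\rfloor$ coordinates. After round $kn$, all features are zero. There are two cases.

- If $d'\ge16L$, put $\epsilon=2\sqrt{L/d'}\le1/2$ and $K=8T$. Choose unit vectors $\nu_1,\dots,\nu_K\in\mathbb R^{d'}$ whose pairwise inner products have absolute value at most $\epsilon$. They exist because, by Hoeffding's inequality, a pair of normalized random sign vectors fails with probability at most $2e^{-d'\epsilon^2/2}=2/K^2$.
- If $d'<16L$, put $\epsilon=1$ and $K=2$, and take unit vectors $\nu_2=-\nu_1$. In this case $d/k\le17L$.

In both cases $\epsilon\le5\sqrt{Lk/d}$. Set $q=2\Delta\epsilon\le1$. Block $j$ offers the arms $\nu_i/2$ in its own coordinates. There $\Theta_*$ equals $\Delta\nu_{I_j}$, where the $I_j$ are independent and uniform on $[K]$. Unused coordinates are zero. Assumption 4.2 holds because $k\Delta^2\le M^2$.

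**Adversary.** Call a duel with winning probability $p$ *maskable* if $|p-1/2|\le q/2$. Since $\dot g\le1$, every duel is maskable when $K=2$, and every duel avoiding $I_j$ is maskable when $K=8T$.

In a maskable duel, the adversary immediately releases outcome $1$ with probability $(1-q)/(2p)$ and outcome $0$ with probability $(1-q)/(2(1-p))$. Otherwise it assigns delay $n$. The learner thus sees $1$, $0$ or nothing with probabilities
$$\tfrac{1-q}2,\qquad\tfrac{1-q}2,\qquad q, \tag{11}$$
regardless of $p$. In any other duel, the adversary assigns delay $n$ using an independent coin of bias $q$. Given the past, each round is delayed with probability $q$, so this is rule (a). For rule (b), the adversary stops withholding after $\lfloor4qn\rfloor$ outcomes in a block, and withholds nothing after round $kn$.

**Regret.** Condition on everything before block $j$. This history is independent of $I_j$, and it determines which older records arrive during the block. Outcomes withheld during the block arrive only after it ends.

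Define a reference run by feeding the learner i.i.d. symbols with law (11), independent of $I_j$. Couple the real run to agree with it until an unmaskable duel is played or more than $4qn$ blank symbols occur. By Markov's inequality, the second event has probability at most $1/4$.

If $K=8T$, the reference run plays $I_j$ with probability at most $2n/K\le1/4$. So with probability at least $1/2$, the real run avoids $I_j$ throughout the block. It then loses at least $\Delta(1-\epsilon)/2\ge\Delta/4$ per round.

If $K=2$, the regrets of any duel under the two values of $I_j$ sum to $\Delta$. The expected regret of the block is then at least $\frac34\cdot n\Delta/2$.

In either case, each block contributes at least $n\Delta/8$. ∎

The other two terms are standard (Dani et al., 2008; Bogunovic et al., 2021; Di et al., 2025). We include the arguments in order to cover every link and horizon.

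**Lemma C.2.** Without delay, one can force expected regret $\Omega(\min\{T,d\sqrt T\})$, and also $\Omega(\min\{T,dC\})$.

*Proof.* For the first bound, use the arms $\{\pm1/(2\sqrt d)\}^d$. Draw $\Theta_*$ uniformly from $\{\pm h\}^d$, where $h=\frac18\min\{d^{-1/2},\sqrt{d/T}\}$. All winning probabilities lie in $[3/8,5/8]$, and flipping one coordinate of $\Theta_*$ changes them by at most $2h/\sqrt d$. The two resulting transcripts have KL divergence at most $18Th^2/d<1/2$, and hence total variation at most $1/2$. Each coordinate of each played arm therefore has the wrong sign with probability at least $1/4$. A wrong sign costs $h/\sqrt d$, so $\mathbb ER_T\ge Th\sqrt d/4=\min\{T,d\sqrt T\}/32$.

For the second bound, assume $C\ge1$ and, first, $d\ge8$. Use the halved basis vectors as arms, and let $\Theta_*$ be a uniformly random basis vector. The adversary replaces the outcomes of the first $C$ duels involving the best arm by fair coins. Put $n=\min\{T,\lfloor dC/8\rfloor\}$. In $n$ rounds on fair coins alone, the expected number of duels involving the best arm is at most $2n/d\le\min\{C,n\}/4$. With probability at least $1/2$, this number is at most $\min\{C,n/2\}$. On that event the real run coincides with the fair-coin run and has regret at least $n/4$.

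If $d<8$, fix a unit vector $\nu$, use the arms $\pm\nu/2$ and $\Theta_*=\pm\nu$, and replace the first $C$ outcomes by fair coins. The expected regret is at least $\min\{T,C\}/2$. ∎

**Proof of Theorem 5.3.** By Lemma C.2, we may assume $\Lambda>0$. Put $\bar M=\rho\sqrt d\in[1,\sqrt d]$ and $Q=40\rho\sqrt L$, and choose
$$N=\min\Big\{\sqrt{\frac\Lambda Q},\ \frac{\sqrt d\,D}Q,\ \frac T{\bar M}\Big\},\quad k=\min\Big\{d,\Big\lceil\frac{T^2}{N^2}\Big\rceil\Big\},\quad n=\Big\lfloor\frac N{2\sqrt k}\Big\rfloor,\quad\Delta=\frac{\bar M}{2\sqrt k}.$$
These choices give
$$\bar MN\ge\min\big\{T,\ \Psi(\Lambda,D)/(40\sqrt L)\big\}.$$
We show that regret $\Omega(\bar MN)$ can be forced. If $n=0$, then $\bar MN\le\min\{T,2d\}$, and Lemma C.2 suffices.

Suppose $n\ge1$. Since $T/N\ge\bar M\ge1$, we have $\bar M^2\le k\le2T^2/N^2$. Thus $\Delta\le\min\{1/2,M/\sqrt k\}$ and $kn\le T$, and Lemma C.1 applies with $8q\le Q$. We check the two budgets under rule (b).

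- The total delay is at most $Qkn^2\le QN^2\le\Lambda$.
- Pending rounds come from at most two blocks, so the backlog is at most $Qn$. If $k=d$, then $Qn\le QN/\sqrt d\le D$. Otherwise $k\ge T^2/N^2$, and $Qn\le QN^2/T\le\Lambda/T\le D$.

The forced regret is $kn\Delta/8=\bar M\sqrt k\,n/16\ge\bar MN/64$.

For stochastic delays, make the same choices with $\Lambda=\mu T$ and $D=\mu$, and use rule (a). The mean delay is $qn\le Qn\le\mu$.

In both regimes, taking the largest of the three lower bounds proves the theorem. ∎

**Remark C.3 (Two Arms Suffice).** Take $k=d$, $\Delta=\rho/2$ and $n=\lfloor\sqrt{\Lambda/(4\rho d)}\rfloor$. The construction then has two arms, $q=\rho$, and total delay at most $\Lambda$. Whenever $1\le n\le T/d$, it forces regret $\sqrt{\rho d\Lambda}/64$, with no logarithmic loss.

**Proof of Corollary 5.4.** Theorem 5.3 gives the lower bounds. For the upper bounds, use Theorem 5.2 with $\delta=1/(2T)$, together with $R_T\le T$. This settles the adversarial regime.

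In the stochastic regime, $\mathbb E\Lambda_T\le\mu T$. Each $D_t$ is a sum of independent indicators with total mean at most $\mu$, so $\mathbb Ee^{D_t}\le e^{2\mu}$ and $\mathbb E\max_tD_t\le2\mu+\log T$. The function $\Psi$ is concave and nondecreasing. Jensen's inequality gives $\mathbb E\Psi(\Lambda_T,\max_tD_t)\le2\Psi(\mu T,\mu)+d\log T$. ∎

## D. Proof of Proposition 5.5

For an affine link, $Y(o;u,u')$ does not depend on $(u,u')$. The set $\mathcal K_t$ is then described by a single system (1), and minimizing $\|w\|$ over it is a second-order cone program of polynomial size.

Now let $g$ be the BTL link and let $M\le3$. Appendix B uses only that the $\mathcal K_t$ are nested compact convex subsets of the ball of radius $M$, and that they satisfy Lemma 5.1 with $B\ge4$ and $\beta=7B\sqrt{d\iota}$. We construct such sets by making $Y$ bilinear.

### Step 1: Lifting

For this link,
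$$\frac1{m(u,u')}=\frac{2(u-u')\cosh(u/2)\cosh(u'/2)}{\sinh((u-u')/2)} .$$
Hence $Y(o;u,u')$ is holomorphic on $\{|u|<\pi,\ |u'|<\pi\}$. It has a power series $\sum_{i,j}a_{ij}(o)\,u^i(u')^j$ with $a_{ij}=a_{ji}$. With $r=3.1$, the sum $A=\sum_{i,j}\max_o|a_{ij}(o)|\,r^{i+j}$ is a finite absolute constant, and $A\ge|a_{00}(o)|=2$.

Let $J=\lceil\log T\rceil$ and $\mathcal H=\bigoplus_{j=0}^J(\mathbb R^d)^{\otimes j}$. Let $\mathbf 1\in\mathcal H$ be the unit vector of degree zero. Define
$$\vartheta_*=(r^{-j}\Theta_*^{\otimes j})_{j\le J},\qquad\mathbf Y_s=\sum_{i,j\le J}a_{ij}(o_s)\,r^{i+j}\,\tilde z_s^{\otimes i}(\tilde z_s^{\otimes j})^\top .$$
Then $\langle\vartheta_*,\mathbf 1\rangle=1$ and $\|\vartheta_*\|^2\le(1-9/r^2)^{-1}\le16$. The operator $\mathbf Y_s$ is symmetric and has norm at most $A$.

Put $B_0=4A$ and $\beta_0=7B_0\sqrt{d\iota}$. Redefine $\mathcal K_{t'}$ as the set of all $w$ with $\|w\|\le M$ for which some $\vartheta\in\mathcal H$, with $\|\vartheta\|\le4$ and $\langle\vartheta,\mathbf 1\rangle=1$, has the following property. For every $t\le t'$, there are $\xi_s\in\mathcal H$ and $c_s\in[-e_s,e_s]$ such that
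$$\Big\|V_t^{-1/2}\Big(V_tw\mathbf 1^\top-\sum_{s<t}\omega_sv_s(\xi_s+c_s\mathbf 1)^\top\Big)\Big\|_F\le\beta_0, \tag{12}$$
where $\|\xi_s\|\le B_0$ for $s\in P_{t'}$ and $\xi_s=\mathbf Y_s\vartheta$ otherwise.

These constraints are closed and jointly convex, and all variables are bounded. So $\mathcal K_{t'}$ is compact and convex. The sets are nested because $\|\mathbf Y_s\vartheta\|\le B_0$.

### Step 2: Validity

Let $\mathbf Y_s^\circ$ be the operator built from the clean record, and put $u_*=\langle\Theta_*,\Delta z_s\rangle$. For every $u'$, we have $\mathbb E[Y(l_s;u_*,u')\mid\mathcal F_s,\Delta z_s]=u_*$. Comparing coefficients of $(u')^j$ gives
$$\sum_{i\ge0}\mathbb E[a_{ij}(l_s)\mid\mathcal F_s,\Delta z_s]\,u_*^i=u_*\,\mathbb I\{j=0\}.$$
The degree-$j$ component of $\mathbf Y_s^\circ\vartheta_*$ is $r^j\Delta z_s^{\otimes j}\sum_{i\le J}a_{ij}(l_s)u_*^i$. Since $|u_*|\le1$, bounding the omitted terms $i>J$ yields
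$$\big\|\mathbb E[\mathbf Y_s^\circ\vartheta_*\mid\mathcal F_s,\Delta z_s]-u_*\mathbf 1\big\|\le Ar^{-J}\le B_0/T .$$

Take $\vartheta=\vartheta_*$ and $c_s=-e_s'$, with $e_s'$ as in Appendix A. For pending $s$, take $\xi_s=\mathbf Y_s^\circ\vartheta_*$. Then
$$\xi_s+c_s\mathbf 1=\langle w_*,v_s\rangle\mathbf 1+\eta_s+\gamma_s,$$
where $\eta_s=\mathbf Y_s^\circ\vartheta_*-\mathbb E[\mathbf Y_s^\circ\vartheta_*\mid\mathcal F_s]$ has norm at most $2B_0$, and $\sum_s\|\gamma_s\|\le B_0(1+2C)$. By Lemma A.1 and (3), with probability at least $1-\delta$, the left side of (12) at $w=w_*$ is at most $1+4B_0\sqrt{d\iota}+2B_0\sqrt d\le\beta_0$ for all $t\le t'\le T$. So $w_*\in\mathcal K_{t'}$.

Now let $(w,\vartheta)$ be feasible. Apply its matrix in (12) to $\vartheta_*$, apply the matrix for $(w_*,\vartheta_*)$ to $\vartheta$, and subtract. For delivered rounds, the terms $\vartheta_*^\top\mathbf Y_s\vartheta$ and $\vartheta^\top\mathbf Y_s\vartheta_*$ cancel. What remains is
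$$V_t(w-w_*)=\nu+\sum_{s<t}\omega_sc_s'v_s,\qquad\|\nu\|_{V_t^{-1}}\le8\beta_0,\qquad|c_s'|\le2e_s+8B_0\,\mathbb I\{s\in P_{t'}\}.$$
This proves (2) with $B=4B_0$ and $\beta=4\beta_0=7B\sqrt{d\iota}$.

### Step 3: Size of the Program

Let $\mathcal H'$ be the span of $\mathbf 1$ and the tensors $\tilde z_s^{\otimes j}$, $1\le j\le J$, of the delivered records. Each delivered $\mathbf Y_s$ has range in $\mathcal H'$ and vanishes on its orthogonal complement. Projecting $\vartheta$ and all $\xi_s$ onto $\mathcal H'$ therefore preserves feasibility.

The space $\mathcal H'$ has dimension at most $1+TJ$. Its spanning tensors have inner product $\langle\tilde z_s,\tilde z_{s'}\rangle^j$ when both have degree $j$, and zero when their degrees differ. Orthonormal coordinates can thus be computed from this Gram matrix without forming any tensor. In these coordinates, minimizing $\|w\|$ over $\mathcal K_{t'}$ is a second-order cone program of size polynomial in $d$ and $T$. ∎
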